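\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\PT}{\mathrm{PT}}
\newcommand{\MT}{\mathrm{MT}}
\newcommand{\gend}{\gamma_{\mathrm{end}}}
\newcommand{\dd}{\,\mathrm{d}}
\setlist[enumerate]{label=(\roman*),leftmargin=*,nosep}

\title{Jointly Optimal Data and Learning Rate Schedules\\ Use One Learning Rate per Data Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A training run with a limited supply of mid-training (MT) data must decide when to use it in place of pretraining (PT) data, and at what learning rate (LR). In a noisy quadratic model, \citet{wen2026} found the best data schedule for constant and for certain linearly decaying LRs, and left the joint problem open. We determine the form of the joint optimum in their model. For all spectra, horizons and budgets, MT data occupies one time window, and each data source has its own explicit LR curve. No schedule that mixes the sources at a common LR is jointly optimal. For power-law spectra, the optimum has at most five stages once the LR is below its cap. The same structure holds under every fixed power-decay LR, which removes the restrictions on horizon, budget, decay strength and noise exponent from the earlier three-stage theorem. Finally, for long training and all spectral exponents except one boundary value, we find the exact budget threshold below which replaying PT data still lowers the loss by a constant factor after the LR has been optimized.
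\end{abstract}

\section{Introduction}

Language models are commonly trained on a large pretraining (PT) corpus and then on a smaller mid-training (MT) corpus. A \emph{data schedule} $\gamma(t)\in[0,1]$ records the share of MT data at time $t\in[0,T]$. If MT data may fill a fraction $\alpha$ of the run, the default choice is the complete transition $\bar\gamma(t)=\mathbf 1\{t\ge(1-\alpha)T\}$. Any other way of spending this budget \emph{replays} some PT data after MT data has entered.

\citet{wen2026} showed that the merit of replay depends on the learning rate (LR). In a noisy quadratic model, their Theorem~3.1 proves that $\bar\gamma$ is optimal for a constant LR and suboptimal for strong linear decay with a small budget. In the latter case it gives a three-stage optimum for long horizons and a range of power-law spectra. Their Theorem~3.2 fixes $\bar\gamma$, tunes the length of a linear cooldown, and shows for small budgets that the cooldown should start after MT entry. Each result holds one schedule fixed, and the authors list the joint problem as open. We take it up here: \emph{what is the best pair of schedules, and does replay still help when the LR is free?}

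We first show that \textbf{the joint optimum uses one LR per data source.} Up to a cap, both LRs are inversely proportional to the square root of one noise weight, and the MT constant is strictly larger. When both sources are in use, the optimum alternates between pure batches at these two LRs. This holds for all spectra, horizons and budgets.

For power-law spectra, we then show that \textbf{optimal data schedules have at most five stages.} One lemma covers both the joint problem below the LR cap and every fixed power-decay LR. For linear decay, it also turns the earlier sufficient condition for replay to help into a necessary and sufficient one.

Finally, \textbf{replay survives LR optimization exactly when the budget is below a threshold.} We compute this threshold in the limit of long training. When noise is forgotten slowly and both feature blocks matter, we also identify the unique limit of the jointly optimal schedules.

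\section{Theoretical Analysis}

We state the results informally here. Appendix~\ref{app:formal} contains the formal statements, and Appendices~\ref{app:p1}--\ref{app:p3} contain the proofs.

\subsection{Setup}

We use the model of \citet{wen2026}. The MT and PT covariances are diagonal, with block forms $H=\mathrm{diag}(H_0,H_1,0)$ and $H_\PT=\mathrm{diag}(H_0,0,H_2)$. Block $0$ holds the shared features and block $1$ the MT-specific ones. Training follows
\[
\mathrm d\theta_t=-\eta(t)\bigl(\gamma(t)H+(1-\gamma(t))H_\PT\bigr)\theta_t\dd t+\eta(t)\sqrt{h\Sigma}\dd B_t ,
\]
where $h>0$, $\Sigma$ is diagonal and positive, and $B_t$ is a Brownian motion. Let $\lambda_i,\nu_i$ be the diagonal entries of $H,\Sigma$. With sums over block $l\in\{0,1\}$, put
\[
f_l(x)=\frac12\sum_i\lambda_i\theta_i(0)^2e^{-2\lambda_ix},\qquad
k_l(x)=\frac h2\sum_i\lambda_i\nu_ie^{-2\lambda_ix}.
\]
Let $S(t)=\int_t^T\eta$ and $R(t)=\int_t^T\eta\gamma$. By the It\^o isometry, the expected final MT loss $\frac12\mathbb E[\theta_T^\top H\theta_T]$ equals
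\begin{equation}\label{eq:loss}
J(\eta,\gamma)=f_0(S(0))+f_1(R(0))+\int_0^T\eta^2K\dd t,\qquad K(t):=k_0(S(t))+k_1(R(t)).
\end{equation}
We call $K$ the \emph{noise weight}. It is nondecreasing in $t$. The following assumption is in force throughout. It holds whenever each block has nonzero initial error.

\begin{assumption}[General spectra]\label{as:gen}
The functions $f_0,f_1,k_0,k_1$ are positive and $C^2$ on $[0,\infty)$, with negative first and positive second derivatives.
\end{assumption}

Averaging over the power-law spectral model of \citet{wen2026} gives \eqref{eq:loss} with the following functions.

\begin{assumption}[Power-law spectra]\label{as:pl}
We have $f_l(x)=B_l(\tilde g_l+x)^{-a_l}$ and $k_l(x)=V_l(g_l+x)^{-b_l}$, where $1<a_l<2$, $b_l=a_l+\rho_l$, and $B_l,V_l,\tilde g_l,g_l,\rho_l>0$.
\end{assumption}

\paragraph{The joint problem.}
Fix a budget $\alpha\in(0,1)$ and an LR cap $M\in(0,\infty)$. Over measurable $\eta:[0,T]\to[0,M]$ and $\gamma:[0,T]\to[0,1]$, define
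\[
J_T^*=\inf\Bigl\{J(\eta,\gamma):\int_0^T\gamma\le\alpha T\Bigr\},\qquad
\bar J_T=\inf_\eta J(\eta,\bar\gamma).
\]

\paragraph{Interleaved schedules.}
The infimum $J_T^*$ need not be attained, because faster and faster switching between the sources can keep lowering the loss. An \emph{interleaved schedule} $(\gamma,\eta_\PT,\eta_\MT)$ describes the limit of such switching. Near time $t$, a fraction $\gamma(t)$ of the steps use pure MT batches at LR $\eta_\MT(t)$, and the rest use pure PT batches at LR $\eta_\PT(t)$. An \emph{ordinary} schedule is the case $\eta_\PT=\eta_\MT$. A \emph{joint optimum} is an interleaved schedule of least loss; see Appendix~\ref{app:setup}.

\subsection{The Joint Optimum Uses One LR per Data Source}

\begin{theorem}[Informal]\label{thm:i1}
For all spectra, horizons and budgets, a joint optimum exists and has loss $J_T^*$. Every joint optimum uses MT data throughout one time window and nowhere else. For some constants $0<\mu_\PT<\mu_\MT$, its LRs are
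\begin{equation}\label{eq:lr}
\eta_\PT(t)=\min\Bigl\{M,\sqrt{\mu_\PT/K(t)}\Bigr\},\qquad
\eta_\MT(t)=\min\Bigl\{M,\sqrt{\mu_\MT/K(t)}\Bigr\}.
\end{equation}
Wherever both sources are in use,
\begin{equation}\label{eq:mix}
\frac{\eta_\MT}{\eta_\PT}=1+\frac{k_1'(R)}{k_0'(S)}>1 .
\end{equation}
\end{theorem}

\paragraph{Interpretation of Theorem~\ref{thm:i1}.}
Below the cap, every PT step adds the same amount of noise to the final loss, and every MT step adds the same larger amount. MT steps justify the extra noise because they train both blocks. By \eqref{eq:mix}, a common LR is never right for both sources at a time when both are used. In particular, the three-stage schedule of \citet{wen2026} is not jointly optimal with any LR schedule.

Equation~\eqref{eq:lr} also gives a form of their delayed-decay principle that needs no condition on the budget, horizon or spectra. If MT data enters at a positive time, then the LR either jumps upward at entry or stays at the cap until strictly after entry.

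\subsection{Optimal Data Schedules Have at Most Five Stages}

A data schedule has \emph{five-stage form} on an interval if it passes in order through
\[
\gamma=0,\qquad\gamma=1,\qquad0<\gamma<1,\qquad\gamma=1,\qquad\gamma=0,
\]
where any stage may be empty.

\begin{theorem}[Informal]\label{thm:i2}
For power-law spectra, every joint optimum has five-stage form once its LR is below the cap. For a fixed LR $\eta(t)=M(1-t/T')^\omega$ with $T'\ge T$ and $\omega>0$, the optimal data schedule has five-stage form on $[0,T]$. In its mixing stage,
\begin{equation}\label{eq:fixedmix}
\gamma^*(t)=C\,\eta(t)^{\frac{2\omega-b_1(\omega+1)}{\omega(b_1+1)}} .
\end{equation}
For $\omega=1$, two explicit inequalities decide whether $\bar\gamma$ is optimal.
\end{theorem}

\paragraph{Interpretation of Theorem~\ref{thm:i2}.}
Linear decay $\eta(t)=M-ct/T$ is the case $\omega=1$, $T'=MT/c$. Here \eqref{eq:fixedmix} has the exponent $-2(b_1-1)/(b_1+1)$ of \citet{wen2026}. Their theorem requires large $T$, $\rho_1<1$, $c<M$, and $4\eta((1-\alpha)T)^3<M^3$. Ours requires none of these. It also shows that a rising MT share is a feature of slow decay. If $b_1<2$, the share is constant in the mixing stage when $\omega=b_1/(2-b_1)$, and it falls when $\omega$ is larger.

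\subsection{Replay Helps Exactly Below a Budget Threshold}

Let $a=\min\{a_0,a_1\}$ and $b=\min\{b_0,b_1\}$, so that $b>a$. We compare the two blocks through
\[
\beta=\lim_{x\to\infty}\frac{f_1(x)}{f_0(x)}\in[0,\infty],\qquad
\sigma=\lim_{x\to\infty}\frac{k_1(x)}{k_0(x)}\in[0,\infty].
\]
The model is \emph{nondegenerate} unless $(\beta,\sigma)$ is $(0,0)$ or $(\infty,\infty)$. In those two cases one block is negligible in both bias and noise.

\begin{theorem}[Informal]\label{thm:i3}
For power-law spectra with $b\neq2$, there is an explicit $\alpha_*\in[0,1]$ such that, as $T\to\infty$,
\begin{equation}\label{eq:dich}
\bar J_T/J_T^*\to1\quad\text{if }\alpha\ge\alpha_*,\qquad\qquad
\liminf\bar J_T/J_T^*>1\quad\text{if }\alpha<\alpha_* .
\end{equation}
If $b<2$ and the model is nondegenerate, the rescaled joint optima converge to a unique schedule with at most two stages.
\end{theorem}

\paragraph{Interpretation of Theorem~\ref{thm:i3}.}
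A small budget calls for a large LR on MT data, which puts noise into the shared features. Later PT steps can remove that noise, but they add noise to the MT-specific features. The threshold marks the balance of these effects. For $b<2$, it lies strictly inside $(0,1)$ exactly when $\beta<\sigma<\infty$. Below it, the limit then consists of PT data followed by a constant mixture. This is the two-stage family used in the experiments of \citet{wen2026}, run with two LRs.

\paragraph{The LR is raised at MT entry and then decayed.}
Suppose that $b_1<\min\{2,b_0\}$ and $a_0<a_1$, which lies within the spectral regime of their Theorem~3.2. For every budget, the limiting data schedule is $\bar\gamma$. The limiting LR equals a constant $\eta_0$ before MT entry, and afterwards
\begin{equation}\label{eq:example}
\eta(t)=r\,\eta_0\Bigl(\frac{T-t}{\alpha T}\Bigr)^{b/(2-b)},\qquad r(r-1)=\frac{b(1-\alpha)}{(2-b)\alpha},\quad r>1 .
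\end{equation}
For example, if $b=3/2$ and $\alpha=1/3$, the LR triples at entry and then decays cubically.

\section{Conclusion}

We described the jointly optimal schedules in the model of \citet{wen2026} and found when replay remains useful after LR optimization. Three questions remain open: 1) the number of stages while the LR cap binds; 2) the threshold at $b=2$; 3) the joint optimum when the LR must be nonincreasing or has a positive floor. We do not claim that the joint optimum is unique at finite $T$. All results concern the continuous-time model, whose noise covariance does not depend on the data source. We have not tested them on language models.

\begin{thebibliography}{99}
\bibitem[Bordelon and Mori(2026)]{bordelon2026}
B.~Bordelon and F.~Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.
\bibitem[Kotha and Liang(2026)]{kotha2026}
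S.~Kotha and P.~Liang. Replaying pre-training data improves fine-tuning. arXiv:2603.04964, 2026.
\bibitem[B.~Li et~al.(2025)]{li2025}
B.~Li, F.~Chen, Z.~Huang, L.~Wang, and L.~Wu. Functional scaling laws in kernel regression: Loss dynamics and learning rate schedules. arXiv:2509.19189, 2025.
\bibitem[B.~Li et~al.(2026)]{li2026}
B.~Li, Z.~Wang, F.~Chen, S.~Zhao, R.~Zheng, and L.~Wu. Optimal learning rate schedules under functional scaling laws: Power decay and warmup-stable-decay. In \emph{COLT}, 2026. arXiv:2602.06797.
\bibitem[J.~Li et~al.(2026)]{jli2026}
J.~Li, H.~Zhang, J.~Xu, T.~Cai, and J.~Zhang. Beyond data schedule: Fast LLM pretraining on data mixtures by loss-reweighting. arXiv:2610.32141, 2026.
\bibitem[Mori et~al.(2024)]{mori2024}
F.~Mori, S.~Sarao Mannelli, and F.~Mignacco. Optimal protocols for continual learning via statistical physics and control theory. arXiv:2409.18061, 2024.
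\bibitem[Pontryagin et~al.(1962)]{pmp}
L.~S. Pontryagin, V.~G. Boltyanskii, R.~V. Gamkrelidze, and E.~F. Mishchenko. \emph{The Mathematical Theory of Optimal Processes}. Interscience, 1962.
\bibitem[Warga(1972)]{warga}
J.~Warga. \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.
\bibitem[Wen et~al.(2026)]{wen2026}
H.~Wen, K.~Luo, T.~Yan, W.~Chen, and K.~Lyu. Data schedules and learning rate schedules should be designed together. arXiv:2610.29348, 2026.
\bibitem[Zhu et~al.(2026)]{zhu2026}
Z.~Zhu, X.~Wang, S.~Wu, J.~Fu, and X.~Liu. How should LLMs consume high-quality data? Optimal data scheduling via quality-aware functional scaling laws. arXiv:2605.25698, 2026.
\end{thebibliography}

\appendix

\section{Related Works}

\paragraph{Optimal LR schedules for one data source.}
\citet{li2026} minimize the functional scaling law of \citet{li2025}, which has the form of \eqref{eq:loss} with one block. \citet{bordelon2026} treat a closely related control problem. The capped square-root rule and the decay exponent $b/(2-b)$ for a single source are due to these works. With two sources, one must also choose the path of $(S,R)$ in the plane.

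\paragraph{Joint scheduling.}
\citet{zhu2026} find asymptotically optimal joint schedules of data quality and batch size. They lower the batch size on high-quality data, which is analogous to our larger MT learning rate. Their sources differ only in label noise, and the high-quality data is placed either arbitrarily or last. \citet{mori2024} apply the maximum principle to task selection and LR in a teacher--student network. In their numerical solutions the LR jumps between two curves, one per task. We prove this behavior in the present model. \citet{jli2026} show that separate constant LRs for two orthogonal domains cannot be dominated by changing the mixture at a common LR.

\paragraph{Comparison with \citet{wen2026}.}
Their work follows the finding of \citet{kotha2026} that replay can lower the target loss. We take from it the model, the loss formula, and the optimality condition for a fixed LR. Their three-stage theorem is proved by constructing a candidate for large $T$. We instead bound the sign changes of a switching function, which works at every $T$ and applies to the joint problem. Their Theorem~3.2 concerns a one-parameter LR family with a positive floor, so our results complement it and do not imply it. Interleaved schedules are relaxed controls \citep{warga}, and Lemma~\ref{lem:opt} is an instance of the maximum principle \citep{pmp}. We prove it directly because our limit problem is singular.

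\section{Additional Theoretical Setup}\label{app:setup}

\paragraph{Interleaved schedules.}
We encode an interleaved schedule as $c=(\gamma,v,w)$, where $v=(1-\gamma)\eta_\PT$ and $w=\gamma\eta_\MT$. It is feasible if $0\le\gamma\le1$, $0\le v\le M(1-\gamma)$, $0\le w\le M\gamma$ and $\int\gamma\le\alpha T$. These constraints are convex. The mean squared LR is
\[
n=(1-\gamma)\eta_\PT^2+\gamma\eta_\MT^2=\frac{v^2}{1-\gamma}+\frac{w^2}{\gamma}\ \ge\ (v+w)^2 ,
\]
with $0/0=0$. It is convex and lower semicontinuous in $c$. We set
\[
S(t)=\int_t^T(v+w),\qquad R(t)=\int_t^Tw,\qquad
J(c)=f_0(S(0))+f_1(R(0))+\int_0^TnK\dd t .
\]
For ordinary schedules this is \eqref{eq:loss}.

\paragraph{Marginal values.}
Along a schedule, let $A_0=-k_0'(S)$, $A_1=-k_1'(R)$ and
\[
p(t)=-f_0'(S(0))+\int_0^tnA_0,\qquad q(t)=-f_1'(R(0))+\int_0^tnA_1 .
\]
Then
\begin{equation}\label{eq:ode}
p'=nA_0,\qquad q'=nA_1,\qquad K'=(v+w)A_0+wA_1 .
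\end{equation}
Statements about schedules and derivatives hold almost everywhere. We often use that two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree.

\paragraph{The limit problem.}
Under Assumption~\ref{as:pl} with $b<2$, let $\xi=T^{1/(a+2-b)}$. Measure time in units of $T$, LRs in units of $\xi/T$, and loss in units of $\xi^{-a}$. This gives a problem of the same form, with loss denoted $J^T$, horizon $1$, cap $M_T=MT/\xi\to\infty$, and functions
\[
f_l^T(x)=\xi^af_l(\xi x)\to\bar B_lx^{-a},\qquad k_l^T(x)=\xi^bk_l(\xi x)\to\bar V_lx^{-b}.
\]
Here $\bar B_l=B_l\mathbf 1\{a_l=a\}$ and $\bar V_l=V_l\mathbf 1\{b_l=b\}$, and the convergence is locally uniform on $(0,\infty)$. Note that $\beta=\bar B_1/\bar B_0$ and $\sigma=\bar V_1/\bar V_0$. The \emph{limit problem} has these limiting functions, horizon $1$ and $M=\infty$. In it we require $v,w\ge0$ and $\int n<\infty$, and we use $0\cdot\infty=0$. Its loss is denoted $J^\infty$.

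\section{Formal Statements of Theoretical Results}\label{app:formal}

\begin{theorem}[Joint optimum for general spectra]\label{thm:1}
Under Assumption~\ref{as:gen}, for all $T,M>0$ and $\alpha\in(0,1)$, a joint optimum exists and has loss $J^*_T$. For every $N$, an ordinary schedule with at most $2N$ pure stages has loss at most $J_T^*+M^2(k_0(0)+k_1(0))T/N$. Every joint optimum has $\int\gamma=\alpha T$ and the following properties.
\begin{enumerate}
\item There are $0<\mu_\PT<\mu_\MT$ such that each source, whenever it is used, has the LR in \eqref{eq:lr}. We define both LRs at all times by \eqref{eq:lr}, and write $r=\sqrt{\mu_\MT/\mu_\PT}>1$.
\item There is an interval $[t_-,t_+]$ with $\gamma>0$ inside and $\gamma=0$ outside. Inside it, $\gamma=1$ wherever $\eta_\PT=M$.
\item Equation~\eqref{eq:mix} holds on $\{0<\gamma<1\}$. Hence, if an ordinary schedule attains $J_T^*$, its $\gamma$ is the indicator of an interval.
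\item We have $\eta_\MT(t)\ge\eta_\PT(t_-)$ as long as $K(t)\le r^2K(t_-)$. Moreover, $\eta_\MT(t_-)>\eta_\PT(t_-)$ unless $\eta_\PT(t_-)=M$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Stages for power-law spectra]\label{thm:2}
Under Assumption~\ref{as:pl}, the following hold for all $T,M>0$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item Every joint optimum has five-stage form on the interval $\{t:\eta_\MT(t)<M\}$. In its mixing stage,
\[
k_1'(R)=(r-1)k_0'(S),\qquad\gamma=\frac{x}{x+r(1-x)},\qquad x:=\frac{(b_0+1)(g_1+R)}{(b_1+1)(g_0+S)} .
\]
\item Fix $\eta(t)=M(1-t/T')^\omega$ with $T'\ge T$ and $\omega>0$. The optimal data schedule is unique and has five-stage form on $[0,T]$. In its mixing stage, \eqref{eq:fixedmix} holds with a constant $C>0$.
\item In (ii), let $\omega=1$ and $t_\alpha=(1-\alpha)T$, and compute $R$ and $q$ along $\bar\gamma$. Then $\bar\gamma$ is optimal if and only if
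\begin{equation}\label{eq:iff}
4\eta(t_\alpha)^3-M^3\ge\frac{3M}{T'}\,\frac{f_1'(R(0))}{k_1'(R(0))}
\qquad\text{and}\qquad
\eta(T)q(T)\ge\eta(t_\alpha)q(t_\alpha).
\end{equation}
\end{enumerate}
\end{theorem}

We now define the thresholds. If $b>2$, let $\alpha_*=1$. Suppose that $b<2$, and for $\sigma>0$ put $\varphi(s)=\sqrt{1+s^{-b}/\sigma}$. If $\beta<\sigma<\infty$, define $s_*>1$ and $\alpha_*\in(0,1)$ by
\begin{equation}\label{eq:astar}
\beta s_*^{a+1}\varphi(s_*)+\frac b2\int_1^{s_*}\frac{\mathrm ds}{\varphi(s)}=\sigma\varphi(1),\qquad
\frac{1-\alpha_*}{\alpha_*}=(1+\sigma)\Bigl(1-\frac b2\Bigr)\int_1^{s_*}\frac{\varphi(s)}{\varphi(1)}\dd s .
\end{equation}
The first left side increases from $\beta\varphi(1)$ to $\infty$, so $s_*$ is unique. Let $\alpha_*=0$ if $\sigma=\infty$ or $\beta=\sigma=0$. In the remaining cases let $\alpha_*=1$. For $0<\sigma<\beta<\infty$, also define
\[
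s_u=(\beta/\sigma)^{1/(b-a)},\qquad\alpha_u=\bigl[1+(1+\sigma s_u^{b+1})(s_u-1)\bigr]^{-1}.
\]
Let $\alpha_u=1$ if $\beta\le\sigma$. In the remaining cases let $s_u=\infty$ and $\alpha_u=0$.

\begin{theorem}[Long training]\label{thm:3}
Under Assumption~\ref{as:pl}, fix all parameters except $T$, and let $T\to\infty$.
\begin{enumerate}
\item If $b\ne2$, then \eqref{eq:dich} holds.
\item If $b<2$, then for large $T$ every joint optimum has $\eta_\MT<M$ on $[0,T]$.
\item If $b<2$ and the model is nondegenerate, the limit problem has a unique minimizer. After rescaling, the functions $\int_0^t\gamma$, $S(t)$ and $R(t)$ of any joint optima converge uniformly to those of this minimizer. Its stages are:
\begin{center}
\begin{tabular}{lll}
\toprule
Condition & First stage & Last stage\\
\midrule
$\alpha\ge\alpha_*$ & PT & MT\\
$\alpha<\alpha_*$ and $\alpha\le\alpha_u$ & PT (empty if $\alpha=\alpha_u$) & constant $\gamma\in(0,1)$\\
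$\alpha>\alpha_u$ and $\sigma>0$ & MT & constant $\gamma\in(0,1)$\\
$\sigma=0$ & MT & PT\\
\bottomrule
\end{tabular}
\end{center}
In the last stage, its LRs are proportional to $(1-t)^{b/(2-b)}$. In the two middle rows, no ordinary schedule attains $J_T^*$ for large $T$.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem~\ref{thm:1}}\label{app:p1}

\subsection{Auxiliary Lemmas}

\begin{lemma}[Compactness]\label{lem:comp}
Let $(J^j,J)$ be one of the following: a fixed problem, original or limit, with $J^j=J$; or $J^j=J^{T_j}$ with $T_j\to\infty$ and $J=J^\infty$. Let $c^j$ be feasible with $\sup_jJ^j(c^j)<\infty$. Then a subsequence converges weakly in $L^2$ to a feasible $c$. Along it, $\int_0^t\gamma^j$, $S^j$ and $R^j$ converge uniformly, and $J(c)\le\liminf J^j(c^j)$.
\end{lemma}

\begin{proof}
We first bound $\int n^j$. In the original problem, $n^j\le M^2$. In the other problems, $R\le S$ gives $K\ge C^{-1}(1+S(0))^{-b}$ with $C$ independent of $j$. Also $S(0)^2\le\int n$. Hence $\int n^j\le C'(1+(\int n^j)^{1/2})^b$, which gives a bound because $b<2$.

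Thus $c^j$ is bounded in $L^2$. Take a weakly convergent subsequence. Its primitives converge uniformly, and the linear constraints pass to the limit. For $\delta>0$, let $K_\delta=k_0(S+\delta)+k_1(R+\delta)$, using the functions of $J$. By monotonicity and locally uniform convergence, $K^j\ge K_\delta-o(1)$ uniformly in $t$. With this weight fixed, the functional $\tilde c\mapsto\int\tilde nK_\delta$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous, and
\[
\liminf J^j(c^j)\ge f_0(S(0)+\delta)+f_1(R(0)+\delta)+\int nK_\delta .
\]
In particular $\int n<\infty$. Let $\delta\downarrow0$ and apply monotone convergence.
\end{proof}

For $z\ge0$ and $K>0$, let $G(z,K)=\max_{0\le\eta\le M}(\eta z-\eta^2K)$. The maximizer is $e(z,K)=\min\{M,z/(2K)\}$, and $G$ is $C^1$ with $\partial_zG=e$ and $\partial_KG=-e^2$. If $z\le2MK$ then $G=e^2K$, and otherwise $G>M^2K$. Hence
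\begin{equation}\label{eq:eG}
e(z,K)=\min\bigl\{M,\sqrt{G(z,K)/K}\bigr\}.
\end{equation}
Along a schedule, write $h_\PT=G(p,K)$, $e_\PT=e(p,K)$, $h_\MT=G(p+q,K)$ and $e_\MT=e(p+q,K)$.

\begin{lemma}[Optimality conditions]\label{lem:opt}
Let $c$ be a minimizer of the original problem or of a nondegenerate limit problem. Then $K<\infty$ on $[0,T)$, $\int\gamma=\alpha T$, and there are $0<\mu_\PT<\mu_\MT$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item At every $t<T$, we have $h_\PT\le\mu_\PT$ and $h_\MT\le\mu_\MT$, with at least one equality.
\item On $\{\gamma<1\}$, $h_\PT=\mu_\PT$ and $\eta_\PT=e_\PT$. On $\{\gamma>0\}$, $h_\MT=\mu_\MT$ and $\eta_\MT=e_\MT$.
\item Let $r=\sqrt{\mu_\MT/\mu_\PT}$ and $\Phi=q-(r-1)p$, and consider times with $K>\mu_\MT/M^2$. Where $\Phi\le0$, we have $p=2\sqrt{\mu_\PT K}$. Where $\Phi\ge0$, we have $p+q=2\sqrt{\mu_\MT K}$. Moreover, $\gamma=0$ where $\Phi<0$, and $\gamma=1$ where $\Phi>0$.
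\end{enumerate}
\end{lemma}

\begin{proof}
The minimum is finite. In the limit problem this is seen from $\gamma\equiv\alpha$ and $\eta=(1-t)^{b/(2-b)}$. Let $\bar t=\sup\{t:K(t)<\infty\}$. In the original problem $\bar t=T$. In the limit problem, finite loss forces $S(0)>0$ and $n=0$ wherever $K=\infty$, so $\bar t>0$.

\emph{Step 1: first variation.}
Let $\tilde c$ be feasible with $\int\tilde nK<\infty$, and put $c_\varepsilon=c+\varepsilon(\tilde c-c)$ for $0<\varepsilon\le\frac12$. Since $S_\varepsilon\ge S/2$ and $R_\varepsilon\ge R/2$, we have $K_\varepsilon\le CK$ for a constant $C$. Likewise $A_0S+A_1R\le CK$. Convexity of $n$ gives
\[
0\le J(c_\varepsilon)-J(c)\le f_0(S_\varepsilon(0))-f_0(S(0))+f_1(R_\varepsilon(0))-f_1(R(0))
+\int_0^{\bar t}n(K_\varepsilon-K)+\varepsilon\int_0^{\bar t}(\tilde n-n)K_\varepsilon .
\]
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. By convexity, $(K_\varepsilon-K)/\varepsilon$ decreases to $-A_0(\tilde S-S)-A_1(\tilde R-R)$. Thus monotone convergence applies to the first integral, and dominated convergence to the second. After exchanging the order of integration, we find that $c$ maximizes the concave functional
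\[
\Lambda(\tilde c)=\int_0^{\bar t}\bigl[p(\tilde v+\tilde w)+q\tilde w-K\tilde n\bigr]\dd t .
\]
The budget is one linear constraint, and $\tilde c=0$ satisfies it strictly. So there is a multiplier $\kappa\ge0$, with $\kappa(\int\gamma-\alpha T)=0$, such that $c$ maximizes $\Lambda(\tilde c)-\kappa\int\tilde\gamma$ without the budget. Modifying $c$ on compact subsets of $[0,\bar t)$ shows that, for almost every $t<\bar t$, the value $c(t)$ maximizes
\begin{equation}\label{eq:ham}
p(v+w)+qw-Kn-\kappa\gamma=(1-\gamma)\bigl(\eta_\PT p-\eta_\PT^2K\bigr)+\gamma\bigl(\eta_\MT(p+q)-\eta_\MT^2K-\kappa\bigr).
\end{equation}
The maximum is $\mathcal H=\max\{h_\PT,h_\MT-\kappa\}$. Each source in use attains it, with LR $e_\PT$ or $e_\MT$ respectively.

\emph{Step 2: $\mathcal H$ is constant.}
By Step~1 the LRs are locally bounded on $[0,\bar t)$, so $p,q,K,\mathcal H$ are locally Lipschitz. Take $t_0$ at which they are differentiable and at which \eqref{eq:ode} and the maximization hold. Freeze the control in \eqref{eq:ham} at $c(t_0)$. The resulting function of $t$ lies below $\mathcal H$ and touches it at $t_0$. Hence, by \eqref{eq:ode},
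\[
\mathcal H'(t_0)=(v+w)p'+wq'-nK'=0 .
\]
Set $\mu_\PT=\mathcal H$ and $\mu_\MT=\mathcal H+\kappa$. This proves (a) and (b) on $[0,\bar t)$.

\emph{Step 3: positivity.}
In the original problem $p,q>0$ everywhere. In the limit problem choose $t_0<\bar t$ with $\int_0^{t_0}n>0$. Nondegeneracy gives $p(t_0)>0$. If $\bar t<1$, cut out the idle interval $[\bar t,1]$ and insert it at $t_0$. The result is a minimizer with $n=0$ on an interval where $K<\infty$ and $p>0$, contrary to Step~1. Thus $\bar t=T$ in both problems.

Since $p>0$ somewhere, (a) gives $\mu_\PT>0$. By (b) and \eqref{eq:eG}, $n>0$, so $q>0$ and $h_\MT>h_\PT$ on $(0,T)$. If $\kappa=0$, then (a) and (b) force $\gamma\equiv1$, which exceeds the budget. So $\kappa>0$ and the budget is exhausted.

\emph{Step 4: part (c).}
If $K>\mu_\MT/M^2$, then (a) reads $p\le2\sqrt{\mu_\PT K}$ and $p+q\le2r\sqrt{\mu_\PT K}$, with at least one equality. The sign of $\Phi=(p+q)-rp$ determines which are equalities, and (b) then determines $\gamma$.
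\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}

\begin{proof}
Lemma~\ref{lem:comp} gives a minimizer $c$. Split $[0,T]$ into $N$ cells of length $\delta=T/N$, and let $(\gamma_I,v_I,w_I)$ be the average of $c$ on a cell $I$. On $I$, run PT data for time $(1-\gamma_I)\delta$ at LR $v_I/(1-\gamma_I)$, and then MT data for time $\gamma_I\delta$ at LR $w_I/\gamma_I$. This ordinary schedule is feasible and has the same $S,R$ as $c$ at the cell endpoints. Jensen's inequality gives $\int_I\eta^2\le\int_In\le M^2\delta$. So its extra loss on $I$ is at most $M^2\delta$ times the increase of $K$ over $I$. The total extra loss is at most $M^2\delta K(T)$. This proves the approximation bound, and letting $N\to\infty$ gives $J(c)=J_T^*$.

Part (i) follows from Lemma~\ref{lem:opt}(b) and \eqref{eq:eG}. Part (iv) follows directly from \eqref{eq:lr}.

For (ii) and (iii), let $\Psi=(h_\MT-\mu_\MT)-(h_\PT-\mu_\PT)$. By Lemma~\ref{lem:opt}, $\gamma=1$ where $\Psi>0$, and $\gamma=0$ where $\Psi<0$. Substitute $v=(1-\gamma)e_\PT$ and $w=\gamma e_\MT$ into \eqref{eq:ode}. With $E=e_\PT e_\MT[e_\PT(A_0+A_1)-e_\MT A_0]$, we obtain
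\[
h_\PT'=e_\PT nA_0-e_\PT^2K'=-\gamma E,\qquad
h_\MT'=e_\MT n(A_0+A_1)-e_\MT^2K'=(1-\gamma)E .
\]
Thus $\Psi'=E$, which is continuous. At a zero of $\Psi$, both equalities in Lemma~\ref{lem:opt}(a) hold, so $e_\PT,e_\MT$ are given by \eqref{eq:lr}. There $\Psi'$ has the sign of $A_1-Z$, where
\[
Z=\Bigl(\frac{\eta_\MT}{\eta_\PT}-1\Bigr)A_0,\qquad
\frac{\eta_\MT}{\eta_\PT}=\min\Bigl\{r,\max\bigl\{1,M\sqrt{K/\mu_\PT}\bigr\}\Bigr\}.
\]
The ratio is nondecreasing in $t$, and $A_0'=k_0''(S)(v+w)>0$. Hence $Z$ is nondecreasing, and $Z'>0$ wherever $Z>0$.

Almost everywhere on $\{\Psi=0\}$ we have $\Psi'=0$, so $A_1=Z$. This gives \eqref{eq:mix}. Differentiating once more gives $k_1''(R)w=A_1'=Z'>0$. Hence $\gamma>0$ on $\{\Psi\ge0\}$.

Suppose that $\{\Psi\ge0\}$ is not an interval. Then $\Psi<0$ between two zeros $t_1<t_2$, and $\Psi'(t_1)\le0\le\Psi'(t_2)$. No MT data is used between them, so $A_1$ is constant there. This gives the contradiction
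\[
0<A_1(t_1)\le Z(t_1)<Z(t_2)\le A_1(t_2)=A_1(t_1).
\]
So $\{\Psi\ge0\}$ is an interval $[t_-,t_+]$. Finally, $Z=0<A_1$ wherever $\eta_\PT=M$, so no mixing occurs there. This proves (ii) and (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:2}}\label{app:p2}

\subsection{Counting the Stages}

\begin{lemma}\label{lem:stage}
Let $m_0,m_1,\theta>0$ be constants. Let $X>0$, $Y>0$ and $\Phi$ be locally Lipschitz on an interval $I$, with
\[
X'=-(v+w),\qquad Y'=-w,\qquad\Phi'=u\,(Q-\theta),\qquad Q:=X^{m_0}/Y^{m_1},
\]
where $v,w\ge0$, $v+w>0$ and $u>0$ are functions. Suppose that $v=0$ where $\Phi>0$, and $w=0$ where $\Phi<0$. Then $I$ splits into five consecutive, possibly empty, intervals on which, in order,
\[
w=0;\qquad v=0;\qquad v,w>0;\qquad v=0;\qquad w=0 .
\]
On the middle interval, $\Phi=0$, $Q=\theta$ and $w/(v+w)=m_0Y/(m_1X)$.
\end{lemma}

\begin{proof}
We have $(\log Q)'=m_1w/Y-m_0(v+w)/X$. This gives two facts.
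\begin{enumerate}[label=(F\arabic*)]
\item On an interval where $w=0$, the function $Q$ is strictly decreasing.
\item On an interval where $v=0$, the derivative $Q'$ has the sign of $D=m_1X-m_0Y$. There $D$ is monotone, since $D'=(m_0-m_1)w$.
\end{enumerate}

If $\Phi<0$ between two zeros $t_1<t_2$, then $Q(t_1)\le\theta\le Q(t_2)$, contrary to (F1). So $\{\Phi\ge0\}$ is an interval.

Next we show that $\mathcal Z=\{\Phi=0,\ Q=\theta\}$ is an interval. Between two points of $\mathcal Z$ we have $\Phi\ge0$. Suppose that $\{\Phi>0\}$ has a component $(t_1,t_2)$ there. Each endpoint is one of the two given points or a local minimum of $\Phi$, so $Q(t_1)=Q(t_2)=\theta$. Since $\Phi$ rises and returns to zero, $Q-\theta$ is positive at some time and negative at a later time. So $Q'$ takes the signs $+,-,+$ in this order on $(t_1,t_2)$, contrary to (F2). Hence $\Phi\equiv0$, and so $Q\equiv\theta$, between the two points.

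The set $\{\Phi=0\}\setminus\mathcal Z$ is null, so $v=0$ on $\{\Phi\ge0\}\setminus\mathcal Z$. On $\mathcal Z$, the identity $Q'=0$ gives $w/(v+w)=m_0Y/(m_1X)$, which is a constant multiple of $X^{m_0/m_1-1}$. This ratio lies in $(0,1]$ and is constant or strictly monotone. So either $v=0$ throughout $\mathcal Z$, or $v,w>0$ in its interior.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}

\begin{proof}
\emph{Part (i).}
Take $X=g_0+S$, $Y=g_1+R$, $m_l=b_l+1$, and $\Phi$ from Lemma~\ref{lem:opt}(c). Then $\Phi'=nA_0\,(A_1/A_0-(r-1))$, and $A_1/A_0$ is a constant multiple of $Q$. So Lemma~\ref{lem:stage} applies. In the mixing stage, $A_1=(r-1)A_0$ and $x=w/(v+w)=\gamma r/(\gamma r+1-\gamma)$. Solving for $\gamma$ gives the claim.

\emph{Part (ii).}
The functional $J(\eta,\cdot)$ is weakly continuous on a weakly compact convex set. It is strictly convex, because $k_1''>0$ and $R$ determines $\gamma$. So it has a unique minimizer. Its derivative in a direction $\tilde\gamma$ is $-\int\eta q\tilde\gamma$. As in \citet{wen2026}, a feasible $\gamma$ is therefore optimal if and only if it exhausts the budget and, for some $\kappa>0$, equals $1$ where $\eta q>\kappa$ and $0$ where $\eta q<\kappa$. (The value $\kappa=0$ would force $\gamma\equiv1$.)

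On $I=[0,T)$, let $\Phi=q-\kappa/\eta$, $X=\int_t^{T'}\eta$, $Y=g_1+R$, $v=(1-\gamma)\eta$ and $w=\gamma\eta$. Then
\begin{equation}\label{eq:phifixed}
\Phi'=\eta^2\bigl(A_1-\kappa|\eta'|/\eta^4\bigr).
\end{equation}
We have $X\propto(1-t/T')^{\omega+1}$ and $|\eta'|/\eta^4\propto(1-t/T')^{-3\omega-1}$. So Lemma~\ref{lem:stage} applies with $m_0=(3\omega+1)/(\omega+1)$ and $m_1=b_1+1$. In the mixing stage $\gamma\propto X^{m_0/m_1-1}$. Since $X\propto\eta^{(\omega+1)/\omega}$, this is \eqref{eq:fixedmix}.

\emph{Part (iii).}
For $\bar\gamma$, continuity leaves only the multiplier $\kappa=\eta(t_\alpha)q(t_\alpha)$. Since $|\eta'|=M/T'$,
\[
q(t_\alpha)=-f_1'(R(0))-k_1'(R(0))\,\frac{T'}{3M}\bigl(M^3-\eta(t_\alpha)^3\bigr).
\]
By \eqref{eq:phifixed}, the first inequality in \eqref{eq:iff} says that $\Phi'(t_\alpha)\ge0$, that is, $Q(t_\alpha)\ge\theta$. The second says that $\eta q\ge\kappa$ at $T$. Both are therefore necessary.

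Conversely, assume both. Then $\eta(T)>0$ and $\Phi(T)\ge0$. By (F1), $Q\ge\theta$ on $[0,t_\alpha]$, so $\Phi\le\Phi(t_\alpha)=0$ there. On $[t_\alpha,T]$, the function $D$ decreases because $m_0=2<m_1$. By (F2), $Q$ first increases and then decreases, where either part may be empty. As $Q(t_\alpha)\ge\theta$, the same is true of $\Phi$. Since $\Phi\ge0$ at both endpoints, $\Phi\ge0$ on $[t_\alpha,T]$. So $\bar\gamma$ is optimal.
\end{proof}

\section{Proof of Theorem~\ref{thm:3}}\label{app:p3}

\subsection{Solution of the Limit Problem}

\begin{lemma}\label{lem:limit}
A nondegenerate limit problem has a unique minimizer. Its LRs are bounded, and it has the stages and final LR shape stated in Theorem~\ref{thm:3}(iii).
\end{lemma}

\begin{proof}
A minimizer exists by Lemma~\ref{lem:comp}. Fix one. Since $M=\infty$, Lemma~\ref{lem:opt}(c) applies on $[0,1)$. The LRs are $\sqrt{\mu_\PT/K}$ and $\sqrt{\mu_\MT/K}$, which are bounded because $K\ge K(0)>0$. The budget is exhausted, so
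\begin{equation}\label{eq:len}
\ell_\PT:=\int v\sqrt K=(1-\alpha)\sqrt{\mu_\PT},\qquad
\ell_\MT:=\int w\sqrt K=\alpha\sqrt{\mu_\MT},\qquad
\frac{1-\alpha}{\alpha}=\frac{r\,\ell_\PT}{\ell_\MT}.
\end{equation}
Write $s=S/R\ge1$ and $s_0=s(0)$. Then $q(0)/p(0)=\beta s_0^{a+1}$.

\paragraph{Step 1: the minimizer has at most two stages.}
Recall that $\Phi'=n(A_1-(r-1)A_0)$. If $\sigma=\infty$, then $\Phi'>0$ and $\gamma=\bar\gamma$. If $\sigma=0$, then $\Phi'<0$ and $\gamma=\mathbf 1\{t<\alpha\}$. Otherwise $R>0$ on $[0,1)$, and
\[
\Phi'=p'\,\bigl(\sigma s^{b+1}-(r-1)\bigr).
\]
If $r-1\le\sigma$, then $\Phi$ is nondecreasing. On any interval where it vanishes we have $s=1$, hence $\gamma=1$. So again $\gamma=\bar\gamma$.

Let $r-1>\sigma>0$, and define $s_1>1$ by $\sigma s_1^{b+1}=r-1$. Apply Lemma~\ref{lem:stage} on $[0,1)$ with $X=S$, $Y=R$ and $m_0=m_1=b+1$. The last nonempty stage is not PT, since $R>0$. If it were MT, we would have $s=1$ and $q'=\sigma p'$ on it. Then $p+q=2\sqrt{\mu_\MT K}\to\infty$ would give $p\to\infty$ and $\Phi\to-\infty$, which is incompatible with $\gamma=1$. So the last stage is a mixing stage, on which $s\equiv s_1$. If an MT stage precedes it, then $s$ increases to $s_1$ during that stage, so $\Phi$ decreases strictly to $0$. Thus $\Phi>0$ at the start of that stage, and no PT stage comes before it.

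For $\sigma>0$, the minimizer therefore has a pure stage $[0,t_1)$ with $\Phi(t_1)=0$, followed by a stage on which
\begin{equation}\label{eq:last}
s\equiv s_1=\max\Bigl\{1,\Bigl(\frac{r-1}{\sigma}\Bigr)^{1/(b+1)}\Bigr\},\qquad
\gamma\equiv\gend=\frac1{1+r(s_1-1)} .
\end{equation}
The value of $\gend$ follows from $v/w=s_1-1$. We call the minimizer \emph{type P} if its first stage is PT or empty, and \emph{type M} otherwise. In the last stage, including when $\sigma=0$, we have $K\propto S^{-b}$ and $-S'\propto K^{-1/2}$. Hence $S\propto(1-t)^{2/(2-b)}$, and the LRs are proportional to $(1-t)^{b/(2-b)}$.

\paragraph{Step 2: the budget determines the type.}
When $s_1>1$, we have $r=1+\sigma s_1^{b+1}$, so $\gend$ is a decreasing function of $s_1$. In type M we have $\Phi(0)>0$ and $s_0<s_1$. Hence $\beta s_1^{a+1}>\sigma s_1^{b+1}$, which gives $\beta>\sigma$ and $s_1<s_u$. It follows that $\alpha>\gend>\alpha_u$.

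In type P we have $\Phi(0)\le0$, so $\beta s_0^{a+1}\le r-1$, and $s_0\ge s_1$. If $\beta\ge\sigma$, then $s_1=1$ is impossible, because it would give $s_0>1$ and $r-1\le\sigma$. If $\beta>\sigma$, we further get $s_1\ge s_u$ and $\alpha\le\gend\le\alpha_u$. In this case $\alpha=\alpha_u$ forces $t_1=0$. Thus type M occurs exactly when $\alpha>\alpha_u$.

\paragraph{Step 3: type P.}
During the first stage $R$ is constant, $\sqrt K=\sqrt{\bar V_1}\,R^{-b/2}\varphi(s)$ and $p=2\sqrt{\mu_\PT K}$. Also $q'=\eta_\PT^2\,b\bar V_1R^{-b-1}$ and $s'=-\eta_\PT/R$. Integrate $q'$, and divide the identity $q(t_1)=(r-1)p(t_1)$ by $2\sqrt{\mu_\PT\bar V_1}\,R^{-b/2}$. This gives
\begin{equation}\label{eq:P1}
\beta s_0^{a+1}\varphi(s_0)+\frac b2\int_{s_1}^{s_0}\frac{\mathrm ds}{\varphi(s)}=(r-1)\varphi(s_1).
\end{equation}
In units of $\sqrt{\bar V_1}\,R(0)^{1-b/2}$, we have $\ell_\MT=\varphi(s_1)/(1-b/2)$ and $\ell_\PT=(s_1-1)\ell_\MT+\int_{s_1}^{s_0}\varphi$. So \eqref{eq:len} becomes
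\begin{equation}\label{eq:P2}
\frac{1-\alpha}{\alpha}=r\Bigl[s_1-1+\Bigl(1-\frac b2\Bigr)\int_{s_1}^{s_0}\frac{\varphi(s)}{\varphi(s_1)}\dd s\Bigr].
\end{equation}

Compare solutions $(r,s_0)$ of \eqref{eq:P1} with $s_0\ge s_1$, where $s_1$ is given by \eqref{eq:last}. The function $s^{b/2}\varphi(s)$ is increasing, so the right side of \eqref{eq:P1} is strictly increasing in $r$. The left side increases with $s_0$ and decreases with $s_1$, and $s_1$ is nondecreasing in $r$. Hence $s_0$ is a strictly increasing function of $r$. The bracket in \eqref{eq:P2} increases with $s_0$. Its partial derivative in $s_1$ is at least $b/2$, since $\varphi$ is nonincreasing. So $\alpha$ is strictly decreasing in $r$, and $\alpha$ determines $(r,s_0)$.

If $\beta<\sigma<\infty$, then \eqref{eq:P1} and \eqref{eq:P2} at $r=1+\sigma$ are exactly \eqref{eq:astar}. Therefore $r-1\le\sigma$, which means $\gamma=\bar\gamma$, holds if and only if $\alpha\ge\alpha_*$. With Steps~1 and~2, this proves the table. If $\sigma=\infty$ and $\beta=0$, then $\varphi\equiv1$ and $s_1=1$, and eliminating $s_0$ gives \eqref{eq:example}.

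\paragraph{Step 4: type M and the case $\sigma=0$.}
During the first stage $S-R$ is constant. Use the variable $y=R/(S-R)$, so that $s=1+1/y$. It decreases from $y_0$ to $y_1$ during this stage. Define
\[
\psi(y)=\sqrt{(1+y)^{-b}+\sigma y^{-b}},\qquad
\pi(y)=\frac1{1+\sigma s^{b+1}},\qquad
\hat\pi(y)=\frac1{1+\beta s^{a+1}} .
\]
On the first stage, $p+q=2\sqrt{\mu_\MT K}$ is proportional to $\psi(y)$, and $p'=\pi(y)(p+q)'$. The ratio $p/(p+q)$ equals $\hat\pi(y_0)$ at time $0$ and $1/r$ at the end of the stage.

For type M, we have $1/r=\pi(y_1)$. Integrating $p'=\pi\cdot(p+q)'$ by parts, and evaluating \eqref{eq:len} as in Step~3, gives
\begin{align}
0&=\int_{y_1}^{y_0}\psi\,\pi'\dd y-\bigl(\pi(y_0)-\hat\pi(y_0)\bigr)\psi(y_0),\label{eq:M1}\\
\frac{\alpha}{1-\alpha}&=\pi(y_1)\Bigl[y_1+\Bigl(1-\frac b2\Bigr)\int_{y_1}^{y_0}\frac{\psi(y)}{\psi(y_1)}\dd y\Bigr].\label{eq:M2}
\end{align}
By Step~2, both $y_0$ and $y_1$ lie in the range $s<s_u$, where $\pi>\hat\pi$. Also $\psi'<0$, $\pi'>0$ and $\hat\pi'\ge0$. The right side of \eqref{eq:M1} has derivative $\psi\hat\pi'-(\pi-\hat\pi)\psi'>0$ in $y_0$, and derivative $-\psi\pi'<0$ in $y_1$. So $y_0$ is an increasing function of $y_1$. The right side of \eqref{eq:M2} is strictly increasing in both variables on $y_1\le y_0$. Hence $\alpha$ determines $(y_0,y_1)$, and so $(r,s_0)$.

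For $\sigma=0$, we have $y_1=0$ and $q$ is constant. The corresponding equations are
\[
1-\frac1r=\bigl(1-\hat\pi(y_0)\bigr)\psi(y_0),\qquad
\frac\alpha{1-\alpha}=\frac1r\Bigl(1-\frac b2\Bigr)\int_0^{y_0}\psi\dd y .
\]
The first makes $1/r$ increasing in $y_0$. The second then shows that $\alpha$ determines $(r,s_0)$.

\paragraph{Step 5: uniqueness.}
The type and the pair $(r,s_0)$ determine the curve traced by $(S,R)$ up to dilation. Along it,
\[
\mathrm dt=\sqrt{K/\mu_\PT}\,\bigl(|\mathrm d(S-R)|+|\mathrm dR|/r\bigr),
\]
and the total time $1$ fixes $\mu_\PT$. So two minimizers can differ only by multiplying all LRs by some $x>0$. Under this change the loss has the form $Ux^{-a}+Wx^{2-b}$ with $U,W>0$, which has a unique minimizer in $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:3}}

\begin{proof}
We assume $b<2$ in Steps~1--3.

\paragraph{Step 1: convergence of the optimal values.}
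The limit problem has a minimizer $c$ with bounded LRs. In the nondegenerate case this is Lemma~\ref{lem:limit}. In the degenerate cases we can take $\gamma=\bar\gamma$, as follows. If $\beta=\sigma=0$, only block $0$ remains, and Cauchy--Schwarz gives $\int nK\ge\bar V_0(\int_0^{S(0)}x^{-b/2}\dd x)^2$. Equality holds for $\eta\propto(1-t)^{b/(2-b)}$ with any $\gamma$. If $\beta=\sigma=\infty$, only block $1$ remains, and $n\ge w^2/\gamma$ gives $\int nK\ge\alpha^{-1}\bar V_1(\int_0^{R(0)}x^{-b/2}\dd x)^2$. Equality holds for $\bar\gamma$ with $\eta\propto\bar\gamma(t)(1-t)^{b/(2-b)}$. In both cases, optimizing the scale of $\eta$ gives a minimizer.

For $\varepsilon\in(0,1)$, let
\[
c_\varepsilon=(1-\varepsilon)c+\varepsilon\bigl(\alpha,\,(1-\alpha)(v+w),\,\alpha(v+w)\bigr).
\]
This schedule has bounded LRs, so it is feasible for $J^T$ when $T$ is large. It satisfies $S_\varepsilon=S$, $R_\varepsilon=(1-\varepsilon)R+\varepsilon\alpha S$ and $n_\varepsilon\le n$. We have $k_l^T(x)\le Cx^{-b}$ uniformly in $T$, and $\int nS^{-b}<\infty$. Dominated convergence therefore gives
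\[
J^T(c_\varepsilon)\to J^\infty(c_\varepsilon)\le(1-\varepsilon)^{-b}J^\infty(c).
\]
Let $\varepsilon\downarrow0$. Lemma~\ref{lem:comp} gives the matching lower bound, so $\xi^aJ_T^*\to\min J^\infty\in(0,\infty)$.

\paragraph{Step 2: part (i) for $b<2$.}
If $\alpha\ge\alpha_*$, then $c$ has $\gamma=\bar\gamma$, so it is an ordinary schedule and $S/R$ is bounded. Dominated convergence applies to $c$ itself and gives $J^T(c)\to J^\infty(c)$. Hence $\bar J_T/J_T^*\to1$.

If $\alpha<\alpha_*$, the model is nondegenerate. Suppose that $\bar J_T/J_T^*\to1$ along a sequence. Applying Lemma~\ref{lem:comp} to nearly optimal schedules with $\gamma=\bar\gamma$ gives a minimizer of $J^\infty$ with $\gamma=\bar\gamma$. This contradicts Lemma~\ref{lem:limit}.

\paragraph{Step 3: parts (ii) and (iii).}
Rescaled joint optima have bounded loss. By the proof of Lemma~\ref{lem:comp}, they satisfy $K\ge K_{\min}>0$ uniformly in $T$. By \eqref{eq:lr}, their loss is at least $\int\gamma\eta_\MT^2K\ge\alpha\min\{M_T^2K_{\min},\mu_\MT\}$. Since $M_T\to\infty$, the rescaled $\mu_\MT$ stays bounded. Hence $\eta_\MT\le\sqrt{\mu_\MT/K_{\min}}<M_T$ for large $T$, which is (ii).

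In the nondegenerate case, Step~1 and Lemma~\ref{lem:comp} show that every sequence of rescaled joint optima has a subsequence converging to a minimizer of $J^\infty$. That minimizer is unique by Lemma~\ref{lem:limit}, which gives the convergence in (iii). If ordinary schedules attained $J_T^*$ along a sequence, their data schedules would be indicators of intervals by Theorem~\ref{thm:1}(iii). The limit would then be such an indicator too. This excludes the two middle rows of the table.

\paragraph{Step 4: part (i) for $b>2$.}
We work in the original units. For $x\ge0$, define the finite quantities
\[
L_\PT(x)=\int_0^x\sqrt{k_0(y)+k_1(0)}\dd y,\qquad
L_\MT(x)=\int_0^\infty\sqrt{k_0(x+y)+k_1(y)}\dd y .
\]
Under $\bar\gamma$ we have $S=R$ during the MT stage, so Cauchy--Schwarz gives
\[
J(\eta,\bar\gamma)\ge f_1(R(0))+\frac1{\alpha T}\Bigl(\int_0^{R(0)}\sqrt{k_0(y)+k_1(y)}\dd y\Bigr)^2 .
\]
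A loss of order $1/T$ forces $R(0)\to\infty$. Hence $\liminf T\bar J_T\ge L_\MT(0)^2/\alpha$.

Now fix $x>0$ and let $R_T=T^{(1+1/a)/2}$. Since $a>1$, we have $R_T=o(T)$ and $R_T^{-a}=o(1/T)$. Consider an MT stage of cumulative LR $R_T$, followed by a final PT stage of cumulative LR $x$. Use the LRs \eqref{eq:lr} with
\[
\sqrt{\mu_\PT}=\frac{L_\PT(x)}{(1-\alpha)T},\qquad\sqrt{\mu_\MT}=\frac{L_\MT(x)}{\alpha T-R_T/M}.
\]
For large $T$, the PT stage stays below the cap and lasts $(1-\alpha)T$. The MT stage lasts at most $R_T/M+L_\MT(x)/\sqrt{\mu_\MT}=\alpha T$. Fill any remaining time at the start with $\eta=\gamma=0$. The bias is $o(1/T)$, and the variance is at most $(1-\alpha)T\mu_\PT+\alpha T\mu_\MT$. Hence
\[
\limsup TJ_T^*\le\frac{L_\PT(x)^2}{1-\alpha}+\frac{L_\MT(x)^2}{\alpha}.
\]
As $x\downarrow0$, we have $L_\PT(x)^2=O(x^2)$. Since $k_0'<0$, we also have $L_\MT(x)\le L_\MT(0)-\delta x$ for some $\delta>0$. So the right side is strictly less than $L_\MT(0)^2/\alpha$ for small $x$. This proves $\liminf\bar J_T/J_T^*>1$ for every $\alpha\in(0,1)$.
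\end{proof}

\end{document}
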